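# Optimally Smooth Convex and Non-Convex Penalties for Constrained Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized Langevin methods replace a density $\pi\propto e^{-f}$ on a convex body $\mathcal C\subset\mathbb R^d$ by $\pi_S\propto e^{-f-S}$ on $\mathbb R^d$. Their guarantees depend on the smoothness of the penalty $S$. We ask how small the Lipschitz constant $L_k$ of $\nabla^{k-1}S$ can be when $\pi_S$ must be $\varepsilon$-close to $\pi$. We answer this for every $k\ge2$, up to constants depending only on $k$.

For the uniform distribution on any convex body with surface-to-volume ratio $\Lambda$, the optimum is $(\Lambda/\varepsilon)^k$. Requiring a convex penalty multiplies the worst-case optimum by $d^{k/2-1}$, and this loss occurs on the $\ell_1$ ball. If $S$ is convex but need not vanish on $\mathcal C$, and the error is the Rényi divergence of order $q$, the sharp factor is $\min\{d,1+q/\log(q/\varepsilon)\}^{k/2-1}$.

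As a consequence, for a suitable common bound on the Hessian-Lipschitz constant, a non-convex penalty gives a rejection sampler for the $\ell_1$ ball that accepts with probability at least $0.9$, while the best log-concave proposal accepts with probability $e^{-\Theta(d^{1/4})}$. Our main upper bounds hold for non-convex Lipschitz $f$ and require no boundary regularity.

## 1. Introduction

Let $\mathcal C\subset\mathbb R^d$ be a convex body, and suppose that we want samples from
$$\pi(x)\propto e^{-f(x)}1_{\mathcal C}(x).$$
Gürbüzbalaban, Hu and Zhu (2024), cited below as GHZ, run unconstrained Langevin algorithms on
$$\pi_S(x)\propto e^{-f(x)-S(x)},\qquad x\in\mathbb R^d.$$
Here $S$ is a *penalty*: it is zero on $\mathcal C$ and positive elsewhere. Their main choice is $S=\delta_{\mathcal C}^2/\delta$, where $\delta_{\mathcal C}$ is the distance to $\mathcal C$ and $\delta>0$ is small.

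Accuracy forces $S$ to rise quickly, while its derivatives limit the stepsize. Write $L_k(S)$ for the Lipschitz constant of $\nabla^{k-1}S$ in operator norm. Basic analyses use $L_2$, and analyses of faster schemes often use $L_3$ or higher orders (Ma et al., 2021; Mou et al., 2021).

The underdamped guarantee in Proposition 2.15 of GHZ is of the second kind. It relies on their Lemma 2.13, which asserts that $\delta_{\mathcal C}^2$ is Hessian Lipschitz when the boundary is smooth enough. However, this function is not $C^2$ for any convex body. Its Hessian vanishes in the interior, while $\delta_{\mathcal C}(x+tu)^2=t^2$ for $t\geq0$ and a unit outer normal $u$ at a boundary point $x$. Another penalty is needed, and we ask for the best one:

> *How small can $L_k(S)$ be if $\pi_S$ must be within $\varepsilon$ of $\pi$, and can the best penalty be taken convex?*

For $k=2$ the best penalty is easy to identify. Taylor's theorem gives $S\le L_2(S)\delta_{\mathcal C}^2/2$, so a multiple of the squared distance is optimal, and it is convex. We show that convexity has a price at every higher order.

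### 1.1 Our Approach and Contributions

We work with the Gaussian average of $\delta_{\mathcal C}^2$ at scale $\sigma$. Its square root can exceed the distance by order $\sigma\sqrt d$. We bound this error pointwise by the Laplacian of the average, and show by a change of variables that the Laplacian is large only on sets of very small volume.

- **The optimal penalty for every body.** Extrapolating between two smoothing scales gives a penalty with $L_k\lesssim(\Lambda/\varepsilon)^k$ for all $k\geq2$ at once. For $f=0$ this is optimal on every convex body (Theorem 2.6).
- **The price of convexity.** We find the worst-case optimum over convex functions for every Rényi order, including the logarithmic factor (Theorem 2.7). The lower bound uses an obstruction near the vertices of the $\ell_1$ ball. These regions have negligible volume, but convexity carries the obstruction to whole facets.
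- **Rejection sampling and polytopes.** We obtain a superpolynomial gap between convex and non-convex proposals of equal smoothness (Corollary 2.10). We also find the sharp dependence on the number of linear constraints (Proposition 2.11).

| Requirement on $S$ | Error | Optimal $L_k(S)/(\Lambda/\varepsilon)^k$ | Lower bound holds for |
|---|---|---|---|
| Penalty | TV or Rényi | $1$ | every body |
| Convex | TV or KL | $1$ | every body |
| Convex | Rényi of order $q$ | $\min\{d,1+q/\log(q/\varepsilon)\}^{k/2-1}$ | $\ell_1$ ball times a cube |
| Convex penalty | TV or Rényi | $d^{k/2-1}$ | $\ell_1$ ball |
| Convex penalty, at most $m$ facets ($m\ge4d$) | TV or Rényi | $\min\{d,\log m\}^{k/2-1}$ | $\ell_1$ ball times a cube |

*Table 1: Our results for $f=0$ and $\varepsilon\le\varepsilon_k$, up to constants depending only on $k$.*

These results concern the smoothness constants that enter sampling guarantees. They are not lower bounds on query complexity, and we make no mixing claim for the non-convex penalty.

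### 1.2 Related Work

Squared-distance penalties are analyzed by Brosse et al. (2017), GHZ, Yu et al. (2024) and Ali et al. (2026). The closest optimality result we know is Theorem 5.1 of *High-Accuracy Sampling by Smoothing and Terminal Rejection* (arXiv:2612.42296). For a standard Gaussian on the orthant, it shows that every rejection proposal with acceptance probability bounded below needs a gradient-Lipschitz constant of order $d^2$. Non-convexity does not help there. We treat all orders $k$, and for uniform targets our basic lower bound holds on every convex body.

Samakhoana and Grimmer (2025) find optimal gradient-Lipschitz smoothings of sublinear functions and cones in uniform distance. In infinite-dimensional Hilbert space, approximation and separation by functions with uniformly continuous second derivatives can fail (Nemirovskii and Semenov, 1973; Wells, 1973). Theorem 2.6 shows that such pointwise obstructions need not affect the sampling error.

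Gaussian smoothing is standard in optimization and sampling (Duchi et al., 2012; Chatterji et al., 2020). Chen et al. (2026) obtain higher-order derivative bounds by smoothing the density of a smooth target, and the second row of Table 1 is close in spirit to that idea.

The divergence of a projection is a familiar effective dimension (Meyer and Woodroofe, 2000; Amelunxen et al., 2014). Xin and Zhang (2026) use the trace of the Moreau Hessian to analyze Langevin discretizations. Our convex lower bound uses Lindeberg's replacement method; see Chatterjee (2006).

Appendix A collects the notation, and Appendices B and C contain the proofs.

## 2. Main Results

Put $Z=\int_{\mathcal C}e^{-f}$ and $Z_S=\int_{\mathbb R^d}e^{-f-S}$. A *potential* is any continuous $S$ with $Z_S<\infty$. The Rényi divergence of order $q$ of $\pi$ from $\pi_S$ is
$$D_q(S)=\log\frac{Z_S}{Z}+\frac1{q-1}\log\mathbb E_\pi e^{(q-1)S}. \tag{1}$$
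The last term is $\mathbb E_\pi S$ for $q=1$, which gives the KL divergence, and $\max_{\mathcal C}S$ for $q=\infty$. We write $\mathrm{TV}(S)$ for the total variation distance between $\pi$ and $\pi_S$.

For a penalty, $D_q(S)=-\log(1-\mathrm{TV}(S))$ for every $q$, so these errors are all equivalent when small. The upper bounds use the following assumption.

**Assumption 2.1.** *For some $\Lambda>0$, the function $f$ is $\Lambda$-Lipschitz on $\mathbb R^d$, and $\int_{\{\delta_{\mathcal C}\le s\}}e^{-f}\le e^{\Lambda s}Z$ for all $s\ge0$.*

If $B(0,r)\subset\mathcal C\subset B(0,R)$ and $f$ is $G$-Lipschitz, we can take $\Lambda=(d+GR)/r$, because $\{\delta_{\mathcal C}\le s\}\subset(1+s/r)\mathcal C$. For $f=0$ we can take
$$\Lambda=\Lambda_{\mathcal C}:=|\partial\mathcal C|/|\mathcal C|$$
by Lemma B.4. Throughout, $k\ge2$ is an integer and $0<\varepsilon\le1/10$.

### 2.1 Gaussian Smoothing of the Squared Distance

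Let $\mathcal P$ be the projection onto $\mathcal C$, and let $\xi\sim\mathcal N(0,I_d)$. Define
$$T_\sigma(x)=\mathbb E\,\delta_{\mathcal C}(x+\sigma\xi)^2,\qquad N_\sigma=\sqrt{T_\sigma},\qquad H_\sigma=\tfrac12\Delta T_\sigma.$$
For a polytope, $H_\sigma(x)$ is the expected codimension of the face onto which $x+\sigma\xi$ projects. It controls the smoothing error.

**Lemma 2.2.** *The functions $T_\sigma$ and $N_\sigma$ are convex, $\|\nabla T_\sigma\|\le2N_\sigma$, and $L_k(T_\sigma)\le2\sqrt{(k-2)!}\,\sigma^{2-k}$. Moreover, $0\le H_\sigma\le d$ and*
$$\delta_{\mathcal C}\le N_\sigma\le\delta_{\mathcal C}+\sigma\sqrt{H_\sigma}. \tag{2}$$

The next lemma gives exponential moments of $H_\sigma$.

**Lemma 2.3.** *For $\theta>0$, let $\Phi(x)=x+\frac\theta2\nabla T_\sigma(x)$. Then $\|\Phi(x)-x\|\le\theta N_\sigma(x)$ and $\Phi(\mathcal C^c)\subset\mathcal C^c$. For every Borel set $E$ and measurable $g\ge0$,*
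$$\int_E(1+\theta)^{H_\sigma(x)}g(\Phi(x))\,dx\le\int_{\Phi(E)}g. \tag{3}$$

As a first application, we obtain a simple substitute for the squared distance.

**Proposition 2.4.** *Suppose Assumption 2.1 holds and $\Lambda\sqrt\delta\le1/2$. The convex potential $S=T_{\sqrt\delta}/\delta$ satisfies*
$$\max\{\mathrm{TV}(S),D_1(S)\}\le40\Lambda\sqrt\delta,\qquad L_k(S)\le2\sqrt{(k-2)!}\,\delta^{-k/2}.$$

**Remark 2.5.** Smoothness enters the proof of Proposition 2.15 of GHZ through $\max\{L_2^{3/2},L_3\}$. For the potential above this is $O(\delta^{-3/2})$, the order used in that proof, with no condition on the boundary. Its gradient is an expectation, and one projection gives an unbiased estimate of it.

### 2.2 Non-Convex Penalties

The potential of Proposition 2.4 does not vanish on $\mathcal C$, and near a vertex it can be of order $d$. We correct this by comparing two scales. Convexity of the distance gives $T_{2\rho}\ge4T_\rho$ on $\mathcal C$, whereas the two averages are close at most points well outside $\mathcal C$. We therefore build the penalty from
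$$W_\rho=2\sqrt{1+\frac{T_\rho}{\rho^2}}-2\sqrt{1+\frac{T_{2\rho}}{4\rho^2}}. \tag{4}$$

**Theorem 2.6.**

*(i) Under Assumption 2.1, there is a $C^\infty$ penalty $S$ with $D_\infty(S)\le\varepsilon$ and*
$$L_k(S)\lesssim(\Lambda/\varepsilon)^k\qquad\text{for all }k\ge2.$$

*(ii) Let $f=0$ and $\varepsilon\le\varepsilon_k$. On every convex body, each potential with $\mathrm{TV}(S)\le\varepsilon$ or $D_1(S)\le\varepsilon$ satisfies $L_k(S)\gtrsim(\Lambda_{\mathcal C}/\varepsilon)^k$.*

### 2.3 Convex Potentials and Penalties

A convex $S$ keeps $\pi_S$ log-concave whenever $f$ is convex. The cost of this property is governed by the effective dimension
$$n_q=\min\Big\{d,\ 1+\frac q{\log(q/\varepsilon)}\Big\},\qquad n_\infty=d.$$

**Theorem 2.7.** *Let $1\le q\le\infty$.*

*(i) Under Assumption 2.1, there is a convex $C^\infty$ potential $S$ with $D_q(S)\le\varepsilon$, $\mathrm{TV}(S)\le\varepsilon$ and*
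$$L_k(S)\lesssim n_q^{k/2-1}(\Lambda/\varepsilon)^k\qquad\text{for all }k\ge2.$$
*When $n_q=d$, it is a penalty.*

*(ii) Let $f=0$ and $\varepsilon\le\varepsilon_k$. There is a polytope $\mathcal C\subset\mathbb R^d$ on which every convex potential with $D_q(S)\le\varepsilon$ satisfies*
$$L_k(S)\gtrsim n_q^{k/2-1}(\Lambda_{\mathcal C}/\varepsilon)^k.$$
*For $q=\infty$, one can take the unit $\ell_1$ ball $B_1^d$.*

The ball $B_1^d$ is the constraint in Bayesian Lasso regression, and it has $\Lambda_{\mathcal C}=d^{3/2}$. For its uniform distribution, the best Hessian-Lipschitz constant is thus of order $d^{9/2}/\varepsilon^3$ among all penalties and $d^5/\varepsilon^3$ among convex ones.

Part (ii) rests on the next lemma. Call a function *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Lemma 2.8.** *There are constants $a_k,b_k>0$ with the following property. Let $n\ge2$, and let $S:\mathbb R^n\to\mathbb R$ be convex and symmetric, with $S\le s_0$ on $B_1^n$. Then, for $0<v\le a_kn$,*
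$$\big|\{S\le s_0+b_kL_k(S)\,v^kn^{1-2k}\}\big|\ge e^v|B_1^n|.$$

**Proposition 2.9.** *Let $f=0$, $2\le n\le d$, and $\mathcal C=B_1^n\times[-d,d]^{d-n}$. Suppose $\varepsilon\le\varepsilon_k$ and $q\ge1+n\log(n/\varepsilon)$. Every convex potential with $D_q(S)\le\varepsilon$ satisfies $L_k(S)\gtrsim n^{k/2-1}(\Lambda_{\mathcal C}/\varepsilon)^k$.*

### 2.4 Rejection Sampling

Rejection sampling turns draws from $\pi_S$ into exact draws from $\pi$, with optimal acceptance probability $e^{-D_\infty(S)}$. One might hope to offset the price of convexity by tolerating more rejections. The number required is superpolynomial.

**Corollary 2.10.** *Let $k\ge3$, $f=0$ and $\mathcal C=B_1^d$. Fix a constant $A$ that is large enough in terms of $k$, and consider potentials with $L_k(S)\le Ad^{3k/2}$. Some penalty in this class has acceptance probability at least $0.9$. Over the convex members of the class, the supremum of the acceptance probability is*
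$$\exp\Big(-\Theta\big(d^{\frac{k-2}{2k-2}}\big)\Big)\qquad\text{as }d\to\infty,$$
*with constants depending on $A$ and $k$.*

### 2.5 Polyhedral Constraints

The $\ell_1$ ball has $2^d$ facets. With fewer constraints, convexity costs less.

**Proposition 2.11.** *Let $f=0$ and $d\ge2$. Every polytope with at most $m$ facets has a convex $C^\infty$ penalty with $D_\infty(S)\le\varepsilon$ and*
$$L_k(S)\lesssim\min\{d,\log m\}^{k/2-1}(\Lambda_{\mathcal C}/\varepsilon)^k.$$
*For $m\ge4d$ and $\varepsilon\le\varepsilon_k$, this order is necessary for some such polytope.*

## 3. Conclusion

For uniform targets, the best smoothness of a penalty at every order is determined by the accuracy and the surface-to-volume ratio. One can attain it with a function that vanishes on the body or, in TV and KL, with a convex function. Requiring both properties costs a factor $d^{k/2-1}$ in the worst case, and the Rényi order interpolates between the two convex regimes. It remains open whether an optimal non-convex penalty can also preserve the spectral gap of the target.

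## Appendix A. Notations

We write $|K|$ for volume and $|\partial K|$ for surface area. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $k$, and $\varepsilon_k>0$ is a small enough constant depending only on $k$. We set $L_k(S)=\infty$ if $\nabla^{k-1}S$ does not exist or is not Lipschitz.

By Banach's theorem, the operator norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. For the facts from convex geometry used below, see Schneider (2014).

Let $\psi$ be the convolution of $(u-3)_+$ with a fixed smooth even probability density supported in $[-1,1]$. It is convex and nondecreasing, and each of its derivatives is bounded. It equals $u-3$ for $u\ge4$, and
$$(u-3)_+\le\psi(u)\le(u-2)_+\le u^2/8.$$

## Appendix B. Technical Lemmas

**Lemma B.1.** *Under Assumption 2.1, for $0<\rho<1/\Lambda$,*
$$\int_{\mathcal C^c}e^{-f-\delta_{\mathcal C}/\rho}\le\frac{\Lambda\rho}{1-\Lambda\rho}Z. \tag{5}$$
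*Moreover, every potential $S\ge0$ satisfies*
$$\mathrm{TV}(S)\le\log_+(Z_S/Z)+\mathbb E_\pi S. \tag{6}$$

**Lemma B.2.** *Let $0<\sigma\le\rho$, and let $F$ be $\psi(N_\sigma/\rho)$ or $\sqrt{1+T_\sigma/\rho^2}$. Then $F$ is smooth, $L_1(F)\lesssim\rho^{-1}$, and $L_k(F)\lesssim\rho^{-k}(\rho/\sigma)^{k-2}$ for $k\ge2$.*

**Lemma B.3.** *For each $\rho>0$, there is a smooth convex function $Q_\rho$ that is zero on $\mathcal C$, is positive elsewhere, and satisfies $L_k(Q_\rho)\lesssim\rho^{-k}$ for all $k\ge2$.*

**Lemma B.4.** *Let $\mathcal C_s$ be the set where the signed distance to $\partial\mathcal C$, negative inside, is at most $s$. Then $|\mathcal C_s|\le e^{\Lambda_{\mathcal C}s}|\mathcal C|$ for $s\ge0$. For $0<\ell\le1/(2\Lambda_{\mathcal C})$,*
$$|\mathcal C_{-\ell}|\ge(1-\Lambda_{\mathcal C}\ell)|\mathcal C|,\qquad|\partial\mathcal C_{-\ell}|\ge|\partial\mathcal C|/2.$$

**Lemma B.5.** *There is $\gamma_k>0$ such that every $\phi:[-1,1]\to\mathbb R$ with $L_k(\phi)\le1$ satisfies*
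$$\int_{-1}^1\big(e^{-\phi(s)/2}-1_{s\le0}\big)^2ds\ge\gamma_k.$$

## Appendix C. Technical Proofs

### Proof of Lemma 2.2

Write $y=x+\sigma\xi$. The function $\delta_{\mathcal C}^2$ is convex with gradient $2(I-\mathcal P)$, and $I-\mathcal P$ is $1$-Lipschitz. Hence $T_\sigma$ is smooth, with
$$\nabla T_\sigma(x)=2\mathbb E(y-\mathcal Py),\qquad 0\preceq\nabla^2T_\sigma\preceq2I.$$
This gives $\|\nabla T_\sigma\|\le2N_\sigma$ and $0\le H_\sigma\le d$. Convexity of $N_\sigma$ follows from convexity of $\delta_{\mathcal C}$ and Minkowski's inequality.

For a unit vector $u$, Gaussian integration by parts gives
$$\partial_u^kT_\sigma(x)=\sigma^{2-k}\,\mathbb E\big[(\partial_u^2\delta_{\mathcal C}^2)(y)\,\mathrm{He}_{k-2}(\langle\xi,u\rangle)\big].$$
The first factor in the expectation lies in $[0,2]$ almost surely. The Hermite polynomial has second moment $(k-2)!$, which proves the bound on $L_k$.

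Jensen's inequality gives $N_\sigma\ge\delta_{\mathcal C}$. Another integration by parts gives
$$\sigma^2H_\sigma(x)=\mathbb E\langle y-x,\ y-\mathcal Py\rangle.$$
Split $y-x=(y-\mathcal Py)+(\mathcal Py-\mathcal Px)+(\mathcal Px-x)$. The middle term has nonnegative inner product with $y-\mathcal Py$. Therefore
$$\sigma^2H_\sigma\ge N_\sigma^2-\delta_{\mathcal C}N_\sigma\ge(N_\sigma-\delta_{\mathcal C})^2.\qquad\square$$

### Proof of Lemma 2.3

The displacement bound follows from Lemma 2.2. We have $\Phi(x)=x+\theta(x-\bar x)$, where $\bar x=\mathbb E\mathcal P(x+\sigma\xi)\in\mathcal C$. Thus $x$ is a convex combination of $\Phi(x)$ and $\bar x$, so $\Phi(x)\in\mathcal C$ implies $x\in\mathcal C$.

The map $\Phi$ is the gradient of a smooth strongly convex function, so it is injective. The eigenvalues $\lambda_i$ of $\nabla^2T_\sigma/2$ lie in $[0,1]$. Hence
$$\det\nabla\Phi=\prod_i(1+\theta\lambda_i)\ge\prod_i(1+\theta)^{\lambda_i}=(1+\theta)^{H_\sigma}.$$
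The change of variables formula now gives (3). $\square$

### Proof of Proposition 2.4

The derivative bounds come from Lemma 2.2. Put $\rho=\sqrt\delta$. Since $S\geq0$ and $S\ge\delta_{\mathcal C}^2/\rho^2\ge\delta_{\mathcal C}/\rho-1/4$, inequality (5) gives $Z_S/Z\le1+3\Lambda\rho$.

Apply (3) on $\mathcal C$ with $\sigma=\rho$, $\theta=1$ and $g=\exp(-f-\delta_{\mathcal C}^2/(4\rho^2))$. By (5) and $t^2/4\ge t-1$, we have $\int g\le(1+2e\Lambda\rho)Z$.

On $\mathcal C$, inequality (2) gives $H_\rho\ge S$, and $\Phi$ moves points by at most $\rho\sqrt S$. Thus
$$g\circ\Phi\ge e^{-f-\Lambda\rho\sqrt S-S/4}\ge e^{-f-S/2-\Lambda^2\rho^2}.$$
As $\log2-1/2>1/6$, we obtain $\mathbb E_\pi e^{S/6}\le e^{\Lambda^2\rho^2}(1+2e\Lambda\rho)$. Jensen's inequality yields $\mathbb E_\pi S\le36\Lambda\rho$. Now use (1) and (6). $\square$

### Proof of Theorem 2.6

**(i)** Take $\rho=\varepsilon/(8e^9\Lambda)$ and $S=\psi(W_\rho)+Q_\rho$. Apply Lemma B.2 to each term of (4), with its two scales equal. This gives $L_j(W_\rho)\lesssim\rho^{-j}$ for $1\le j\le k$. The chain rule and Lemma B.3 then give $L_k(S)\lesssim\rho^{-k}$.

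For $x\in\mathcal C$, convexity gives $2\delta_{\mathcal C}(x+\rho\xi)\le\delta_{\mathcal C}(x+2\rho\xi)$. Hence $W_\rho\le0$ on $\mathcal C$. So $S$ is zero on $\mathcal C$ and positive elsewhere.

Write $t=\delta_{\mathcal C}(x)$ and $H=H_{2\rho}(x)$. By (2),
$$W_\rho\ge\frac{2t}\rho-2-\frac{N_{2\rho}}\rho\ge\frac t\rho-2-2\sqrt H,\qquad\text{so}\qquad S\ge\frac t\rho-5-2\sqrt H.$$

Use Lemma 2.3 with $\sigma=2\rho$, $\theta=1$ and $g=\exp(-f-\delta_{\mathcal C}/(4\rho))$. The function $\log g$ is $1/(2\rho)$-Lipschitz, and $\|\Phi(x)-x\|\le t+2\rho\sqrt H$. Therefore
$$g(\Phi(x))\ge e^{-f(x)-t/\rho-\sqrt H}.$$
Since $3\sqrt H\le H\log2+4$, it follows that $e^{-f-S}\le e^9\,2^H\,g\circ\Phi$. Integrate over $\mathcal C^c$ and use $\Phi(\mathcal C^c)\subset\mathcal C^c$, (3) and (5):
$$Z_S-Z\le e^9\int_{\mathcal C^c}g\le8e^9\Lambda\rho Z=\varepsilon Z.$$
Thus $D_\infty(S)\le\varepsilon$.

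**(ii)** Assume $L_k(S)<\infty$, and add a constant to $S$ so that $Z_S=|\mathcal C|$. The quantity $\int(\sqrt\pi-\sqrt{\pi_S})^2$ is bounded by both $2\mathrm{TV}(S)$ and $D_1(S)$. Hence $g=(e^{-S/2}-1_{\mathcal C})^2$ has integral at most $2\varepsilon|\mathcal C|$.

Let $\ell=\min\{L_k(S)^{-1/k},1/(2\Lambda_{\mathcal C})\}$ and $K=\mathcal C_{-\ell}$. Almost every $x\in\partial K$ has a unique outer unit normal $u(x)$.

For such an $x$, let $x+\ell u$ be a nearest point of $\partial\mathcal C$. Then $u$ is an outer normal of $\mathcal C$ at that point. Since $K+\ell u\subset\mathcal C$, it is also an outer normal of $K$ at $x$, so $u=u(x)$. Consequently the ray $x+tu(x)$ leaves $\mathcal C$ exactly at $t=\ell$.

The projection onto $K$ is $1$-Lipschitz and maps $x+tu(x)$ to $x$. The coarea formula for $\delta_K$ therefore gives
$$\int g\ge\int_{\partial K}\int_0^{2\ell}g(x+tu(x))\,dt\,dx.$$
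Apply Lemma B.5 to $\phi(s)=S(x+\ell(1+s)u(x))$, and then Lemma B.4:
$$2\varepsilon|\mathcal C|\ge\gamma_k\ell\,|\partial K|\ge\tfrac12\gamma_k\ell\Lambda_{\mathcal C}|\mathcal C|.$$
If $\varepsilon<\gamma_k/8$, this forces $\ell<1/(2\Lambda_{\mathcal C})$. Hence $L_k(S)^{-1/k}=\ell\le4\varepsilon/(\gamma_k\Lambda_{\mathcal C})$. $\square$

### Proof of Theorem 2.7

**(i)** Set
$$n=n_q,\qquad\rho=\frac\varepsilon{100\Lambda},\qquad\sigma=\frac\rho{\sqrt n},\qquad U=\frac{N_\sigma}\rho,\qquad S=\psi(U)+Q_\rho.$$
Then $S$ is convex, and Lemmas B.2 and B.3 give the derivative bounds. Since $S\ge(\delta_{\mathcal C}/\rho-3)_+$, inequality (5) gives $Z_S/Z\le1+\varepsilon/2$.

If $n=d$, then (2) gives $U\le1$ on $\mathcal C$. So $S$ is a penalty, and both error bounds follow.

Otherwise $n\ge q/L$, where $L=\log(q/\varepsilon)$. Then $\log(n/\varepsilon)\ge L-\log L\ge L/2$, and so
$$n\log(n/\varepsilon)\ge q/2. \tag{7}$$

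Apply (3) on $\mathcal C$ with $\theta=n/(3\Lambda\rho)$ and $g=e^{-f-2\Lambda\delta_{\mathcal C}}$. Here $\int g\le2Z$ by (5), and $\log g$ is $3\Lambda$-Lipschitz. On $\mathcal C$ we thus have $g\circ\Phi\ge e^{-f-nU}$, while (2) gives $H_\sigma\ge nU^2$. Hence
$$\mathbb E_\pi\exp\big(nU^2\log(1+\theta)-nU\big)\le2.$$

We have $\log(1+\theta)\ge\log(n/\varepsilon)+3$. On $\mathcal C\cap\{U\ge2\}$, the exponent above is therefore at least
$$nU^2\log(n/\varepsilon)\ge\frac{qU^2}8+3\log\frac1\varepsilon\ge qS+3\log\frac1\varepsilon.$$
The first inequality applies (7) to one quarter of the left side. On the rest of $\mathcal C$ we have $S=0$. It follows that $\mathbb E_\pi e^{qS}\le1+2\varepsilon^3$.

Both $\mathbb E_\pi S$ and the last term of (1) are at most $q^{-1}\log\mathbb E_\pi e^{qS}\le\varepsilon/2$. Now use (1) and (6).

**(ii)** For $q=\infty$, apply Proposition 2.9 with $n=d$, or Theorem 2.6(ii) if $d=1$. For finite $q$ with $n_q<8$, apply Theorem 2.6(ii), using $D_1\le D_q$.

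In the remaining case, take $n=\lfloor n_q/4\rfloor$. Then $n\ge\max\{2,n_q/8\}$ and $n\le q/(2\log(q/\varepsilon))\le q$. Thus $n\log(n/\varepsilon)\le q/2\le q-1$, and Proposition 2.9 applies. $\square$

### Proof of Lemma 2.8

Put $\kappa=2^{1-k}$, $a_k=\kappa^2/(16k^2)$ and $a=4v/(\kappa n^2)$. Then
$$na\le\kappa/(4k^2). \tag{8}$$

*Step 1: matching moments near a vertex.* Let $J$ be binomial with parameters $(k,1/2)$. Let $\alpha$ have the law of $J-1$ given that $J$ is odd, and let $\beta$ have its law given that $J$ is even.

Every polynomial $p$ of degree less than $k$ satisfies $\sum_j(-1)^j\binom kjp(j)=0$. So $\alpha$ and $\beta$ have equal moments up to order $k-1$. Both are bounded by $k$ in absolute value, and $\alpha\ge0$. The only negative value of $\beta$ is $-1$, which has probability $\kappa$.

With independent copies of these variables, define
$$X=e_1+a\sum_{i=2}^n\alpha_i(e_i-e_1),\qquad Y=e_1+a\sum_{i=2}^n\beta_i(e_i-e_1).$$
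By (8), the coordinates of $X$ are nonnegative and sum to one. Hence $S(X)\le s_0$.

Replace $\alpha_i$ by $\beta_i$ one index at a time. At each replacement, expand $S$ to degree $k-1$ around the point with the $i$-th summand removed. The polynomial terms have equal expectations, so only the remainders contribute:
$$\mathbb ES(Y)\le s_0+\zeta,\qquad\zeta=\frac{2nL_k(S)(\sqrt2\,ka)^k}{k!}=b_kL_k(S)\,v^kn^{1-2k}.$$
The last equality defines $b_k$.

*Step 2: using convexity.* Let $w=(\mathbb E|Y_i|)_{i\le n}$. Symmetry and Jensen's inequality give $S(w)\le s_0+\zeta$.

Since $Y_1\ge0$, we can write $w=be_1+\theta\mathbf 1$, where $\theta=a\mathbb E|\beta|\le ka$ and $b\ge1-nka>0$. Because $\mathbb E|\beta|-\mathbb E\beta=2\kappa$,
$$b+n\theta=\|w\|_1=1+2\kappa a(n-1)\ge1+\kappa an.$$

The convex hull of the signed permutations of $w$ has support function $b\|u\|_\infty+\theta\|u\|_1$. It is therefore the set
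$$K=bB_1^n+[-\theta,\theta]^n=\Big\{x:\sum_i(|x_i|-\theta)_+\le b\Big\},$$
and $S\le s_0+\zeta$ on $K$.

*Step 3: the volume of $K$.* Split $K$ according to the number $j$ of coordinates in $[-\theta,\theta]$. Using $|B_1^n|=2^n/n!$, we get
$$\frac{|K|}{|B_1^n|}=\sum_{j=0}^n\binom nj(n\theta)^jb^{n-j}\prod_{i=0}^{j-1}\Big(1-\frac in\Big).$$

The product is at least $e^{-j(j-1)/n}$. Indeed, $-i^{-1}\log(1-i/n)$ increases with $i$, so it suffices to check $j=n$. That case is the inequality $n!\ge n^ne^{1-n}$.

Apply Jensen's inequality to the binomial law with success probability $n\theta/(b+n\theta)\le kna$. Together with (8), this gives
$$\log\frac{|K|}{|B_1^n|}\ge n\log(1+\kappa an)-n(kna)^2\ge an^2\Big(\frac\kappa2-k^2na\Big)\ge\frac{\kappa an^2}4=v.\qquad\square$$

### Proof of Proposition 2.9

Surface-to-volume ratios add over products, so $\Lambda_{\mathcal C}=n^{3/2}+(d-n)/d\le2n^{3/2}$. It suffices to prove $L_k(S)\gtrsim n^{2k-1}\varepsilon^{-k}$.

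Average $S(y,z)$ over $z\in[-d,d]^{d-n}$. This gives a convex potential for $B_1^n$, with no larger $L_k$. By Jensen's inequality, neither term of (1) increases.

Next, average over signed permutations. The functional (1) is convex in $S$ by Hölder's inequality, so again nothing increases. We may therefore assume that $\mathcal C=B_1^n$, that $S$ is symmetric, and, after adding a constant, that $Z_S=|\mathcal C|$.

Now $\mathbb E_\pi S\le\varepsilon$, so $\pi_S(\mathcal C)=\mathbb E_\pi e^{-S}\ge1-\varepsilon$. In other words,
$$\int_{\mathcal C^c}e^{-S}\le\varepsilon|\mathcal C|. \tag{9}$$

Let $\tau=\varepsilon/n$ and $x\in(1-\tau)\mathcal C$. The set $x+\tau\mathcal C$ lies in $\mathcal C$, has centroid $x$, and has $\pi$-measure $\tau^n$. For finite $q$, Jensen's inequality on this set gives
$$\tau^ne^{(q-1)S(x)}\le\mathbb E_\pi e^{(q-1)S}\le e^{(q-1)\varepsilon}.$$
Hence $S(x)\le\varepsilon+n\log(n/\varepsilon)/(q-1)\le2$. For $q=\infty$, the bound $S(x)\le2$ is immediate.

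Apply Lemma 2.8 to $S((1-\tau)\,\cdot)$ with $v=20\varepsilon$, which is allowed for $\varepsilon\le\varepsilon_k$. Put $\zeta=b_kL_k(S)(20\varepsilon)^kn^{1-2k}$. Then
$$|\{S\le2+\zeta\}|\ge(1-\tau)^ne^{20\varepsilon}|\mathcal C|\ge(1+18\varepsilon)|\mathcal C|.$$
At least $18\varepsilon|\mathcal C|$ of this volume lies outside $\mathcal C$. By (9), $18e^{-2-\zeta}\le1$. Thus $\zeta\ge1/2$, which is the required bound. $\square$

### Proof of Corollary 2.10

The first claim is Theorem 2.6(i) with $\varepsilon=1/10$ and $\Lambda=d^{3/2}$.

Let $S$ be a convex member of the class, and put $\lambda=D_\infty(S)>0$. Symmetrize $S$ and normalize it so that $\max_{\mathcal C}S=0$. Then $Z_S\le e^\lambda|\mathcal C|$.

If $\lambda\le a_kd/2$, Lemma 2.8 with $v=2\lambda$ gives
$$2\lambda-b_kL_k(S)(2\lambda)^kd^{1-2k}\le\lambda.$$
Hence $\lambda^{k-1}\gtrsim d^{k/2-1}/A$. This bound also holds if $\lambda>a_kd/2$.

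Conversely, for $\lambda\ge1$, take
$$\rho=\frac\lambda{12\Lambda},\qquad S=\frac\lambda6\,\psi\big(N_{\rho/\sqrt d}/\rho\big).$$
This convex function vanishes on $\mathcal C$ and is at least $2\Lambda\delta_{\mathcal C}-\lambda/2$. By (5), $Z_S/Z\le1+e^{\lambda/2}\le e^\lambda$. Lemma B.2 gives $L_k(S)\lesssim\lambda^{1-k}d^{2k-1}$. Thus $S$ belongs to the class when $\lambda$ is a suitable multiple of $d^{(k-2)/(2k-2)}$. $\square$

### Proof of Proposition 2.11

By Theorem 2.7(i), it suffices to prove the upper bound with $\log m$ in place of the minimum. Write $\mathcal C=\{h\le0\}$, where $h(x)=\max_i(\langle u_i,x\rangle-t_i)$ and the $u_i$ are the unit facet normals.

The function $s\mapsto|\{h\le s\}|$ is log-concave by the Brunn–Minkowski inequality, and it equals $|\mathcal C_s|$ for $s\le0$. By Lemma B.4, the left derivative of its logarithm at zero is at most $\Lambda_{\mathcal C}$. Thus $|\{h\le s\}|\le e^{\Lambda_{\mathcal C}s}|\mathcal C|$ for $s\ge0$. The proof of (5) therefore applies with $h$ in place of $\delta_{\mathcal C}$.

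Put $\rho=\varepsilon/(100\Lambda_{\mathcal C})$ and $\sigma=\rho/\sqrt{\log m}\le\rho$. The Moreau envelope
$$h_\rho(x)=\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2\rho}\Big\}$$
is convex and $1$-Lipschitz. It satisfies $L_2(h_\rho)\le1/\rho$ and $h-\rho/2\le h_\rho\le h$.

Define $F(x)=\rho^{-1}\mathbb Eh_\rho(x+\sigma\xi)$. Jensen's inequality and the bound $\mathbb E\max_i\langle u_i,\xi\rangle\le\sqrt{2\log m}$ give
$$h/\rho-1/2\le F\le h/\rho+\sqrt2.$$
So $S=\psi(F)+Q_\rho$ is a convex penalty with $S\ge h/\rho-7/2$. Inequality (5) for $h$ gives $D_\infty(S)\le\varepsilon$.

We have $L_1(F)\le1/\rho$. The Hermite formula from the proof of Lemma 2.2 gives $L_j(F)\lesssim\rho^{-j}(\rho/\sigma)^{j-2}$ for $2\le j\le k$. The chain rule yields $L_k(S)\lesssim\rho^{-k}(\log m)^{k/2-1}$.

For the lower bound, use Proposition 2.9 with $q=\infty$ and $n=\min\{d,\lfloor\log_2(m/2)\rfloor\}\ge2$. That polytope has $2^n+2(d-n)\le m$ facets. $\square$

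### Proof of Lemma B.1

Write $e^{-t/\rho}=\int_t^\infty\rho^{-1}e^{-s/\rho}ds$. By Fubini's theorem and Assumption 2.1, the left side of (5) is at most
$$Z\int_0^\infty(e^{\Lambda s}-1)\rho^{-1}e^{-s/\rho}ds=\frac{\Lambda\rho}{1-\Lambda\rho}Z.$$
For $S\ge0$,
$$1-\mathrm{TV}(S)=\int\min\{\pi,\pi_S\}\ge\min\{1,Z/Z_S\}\,\mathbb E_\pi e^{-S}.$$
Jensen's inequality and $1-e^{-t}\le t$ give (6). $\square$

### Proof of Lemma B.2

Put $u=T_\sigma/\rho^2$ and $\omega=\rho/\sigma\geq1$. In both cases $F=g(u)$, where $g$ is smooth and $|g^{(l)}(u)|\lesssim(1+u)^{1/2-l}$ for $1\le l\le k$. Lemma 2.2 gives
$$\|\nabla u\|\le2\sqrt u/\rho,\qquad\|\nabla^ju\|\lesssim\rho^{-j}\omega^{j-2}\quad(2\le j\le k).$$
The bound on $L_1$ follows.

In Faà di Bruno's formula for $\nabla^kF$, consider a partition with $l_1$ singleton blocks and $l_2$ larger blocks. Its term is bounded by a constant times
$$\rho^{-k}(1+u)^{1/2-l_1/2-l_2}\,\omega^{k-l_1-2l_2}.$$
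For $k\ge2$ we have $l_1+2l_2\ge2$, so this is at most $\rho^{-k}\omega^{k-2}$. $\square$

### Proof of Lemma B.3

Let $\sigma_i=2^{-i}\rho$ and $F_i=\psi\big(N_{\sigma_i}/(\sqrt d\,\sigma_i)\big)$. Each $F_i$ is convex and nonnegative. By (2), it vanishes on $\mathcal C$ and is positive where $\delta_{\mathcal C}>3\sqrt d\,\sigma_i$.

Lemma B.2 gives $L_j(F_i)\lesssim2^{ij}\rho^{-j}$ for $1\le j\le k$. Thus $Q_\rho=\sum_{i\ge0}2^{-i^2}F_i$ converges locally uniformly with all its derivatives, and it has the stated properties. $\square$

### Proof of Lemma B.4

The signed distance is convex, so $w(s)=|\mathcal C_s|$ is log-concave by the Brunn–Minkowski inequality. By Steiner's formula, the right derivative of $\log w$ at zero is $\Lambda_{\mathcal C}$. This proves the first claim.

By the coarea formula, $w$ is absolutely continuous with $w'(s)=|\partial\mathcal C_s|$ almost everywhere. Surface area is monotone under inclusion of convex sets, so $w(-\ell)\ge|\mathcal C|-\ell|\partial\mathcal C|$.

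For almost every $s<-\ell$ with $w(s)>0$, monotonicity and log-concavity give
$$|\partial\mathcal C_{-\ell}|\ge w'(s)\ge\Lambda_{\mathcal C}w(s).$$
Let $s\uparrow-\ell$ and use $w(-\ell)\ge|\mathcal C|/2$. $\square$

### Proof of Lemma B.5

We may assume that the integral is at most $1/8$. Then $|e^{-\phi/2}-1|\le1/2$, and hence $|\phi|\le2$, on a subset of $[-1,0]$ of measure at least $1/2$. This subset contains $k$ points at mutual distances at least $1/(4k)$.

The Taylor polynomial of $\phi$ at zero, of degree $k-1$, is within $1$ of $\phi$ on $[-1,1]$. Its absolute value is thus at most $3$ at the chosen points. Lagrange interpolation bounds it on $[-1,1]$ by a constant $M_k$ depending only on $k$. The integral over $[0,1]$ alone is then at least $e^{-M_k-1}$. $\square$
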